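\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\esc}{\operatorname{esc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Nearest Neighbor Graphs Find at Most $K$ Clusters\\ in a Mixture of $K$ Log-Concave Distributions, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In this paper, we prove a dimension-free guarantee against false clusters in the $k$-nearest neighbor graph. The data come from a mixture of $K$ log-concave distributions on $\R^d$, with no condition on their weights, scales, shapes or separation. We measure a candidate cluster by its \textit{escape probability}, the chance that a step to a random neighbor leaves it. We show that at most $K$ disjoint sets have escape probability below a global threshold that depends only on $k/n$. The required sample size is polynomial in $n/k$ and independent of $d$ and of the distribution. In particular, the graph has at most $K$ connected components and at most $K$ sinks as soon as $k\ge n^{1-c}$, where $c>0$ is an absolute constant. Conversely, $k$ must be a power of $n$: for $k\le n^{\kappa}$, with another absolute constant $\kappa>0$, there can be $K^2/4$ sinks. The result also depends on the Euclidean norm, since the maximum norm allows $K^2/4$ components even when $k$ is proportional to $n$. As an application, we obtain a bagged clustering algorithm that with high probability does not overestimate the number of clusters, and whose subsample size does not grow with the dimension.
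\end{abstract}

\section{Introduction}

In \textit{density-based clustering}, clusters of very different densities cannot in general be separated by a single density level. Nearest neighbors are a natural remedy, because the neighborhood of a point adjusts its radius to the local density. Hang \cite{hang} develops this idea into the algorithm \textit{bagged $k$-distance for mode-based clustering} (\textit{BDMBC}). It ranks the bagged $k$-distance of each point among those of its neighbors, applies one global threshold to this rank, and returns connected components of a nearest neighbor graph. Two aims motivate the design: one threshold should serve clusters of all densities, and the use of distances should resist the curse of dimensionality.

The theory in \cite{hang} concerns a fixed dimension and densities bounded above and below, and it does not bound the number of clusters returned. Other analyses of nearest neighbor graphs do exclude false clusters \cite{brito,maier,kpotufe,chaudhuri}. However, they require sample points throughout a cluster at a fine spatial resolution, which takes a sample size exponential in the dimension, or in the intrinsic dimension \cite{balakrishnan}. This leaves a basic question. When the sample is far too small to fill the space, can a nearest neighbor graph show more clusters than the distribution has?

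If clusters are defined as modes of the density, no method can be both safe and useful in this regime. A unimodal density can be exponentially close in total variation to one with two distant clusters (Section \ref{sec:modes}). We therefore count \textit{log-concave components}, a standard nonparametric model for clusters \cite{walther,ksv,cule}. It includes Gaussians and uniform distributions on convex bodies, and it places no restriction on density levels.

The question for a mixture does not reduce to the question for one component. In high dimension, the points of one component may find all their neighbors in other components. A component can then be cut into many pieces with no arcs between them, and pieces of different components can attract each other and form new clusters. We show that this does happen for small $k$ and for other norms. Our main result is that it does not happen for Euclidean distance once the sample size is polynomial in $n/k$.

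The contributions of this paper are the following.

\textit{(i)} We prove an isoperimetric inequality for nearest neighbor balls in an arbitrary mixture of $K$ log-concave distributions. Among any $K+1$ disjoint sets, one has an escape probability that is at least polynomial in the mass of the balls and in $1/K$. We transfer this inequality to the sample graph. The number of components, and the number of sinks, is therefore a lower confidence bound for $K$ that is valid in every dimension and needs no separation assumption.

\textit{(ii)} We show that the form of this result cannot be improved. The bound on the number of sinks fails unless $k$ is at least a power of $n$. The bound on the number of components fails for the maximum norm, and it fails if log-concavity is weakened to unimodality. Our exponents are explicit but far from practical, and we do not determine the optimal ones.

The rest of the paper proceeds as follows. Section \ref{sec:method} introduces the escape probability and the algorithm. Section \ref{sec:results} states the main results and compares them with earlier work. Section \ref{sec:analysis} divides the main argument into four propositions and discusses complexity. Section \ref{sec:examples} gives examples, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusions} concludes.

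\section{Methodology}\label{sec:method}

We fix notation in Section \ref{sec:prelim}, define the escape probability in Section \ref{sec:escape}, and present the algorithm in Section \ref{sec:algorithm}.

\subsection{Preliminaries}\label{sec:prelim}

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $[n]:=\{1,\dots,n\}$, and $\#S$ for the cardinality of a set $S$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. A density is \textit{log-concave} if it equals $e^{-V}$ for a convex function $V:\R^d\to\R\cup\{+\infty\}$.

Let $D_n=(X_1,\dots,X_n)$ be i.i.d.\ from a distribution $P$ with a density. The \textit{$k$-nearest neighbor graph} $G_k(D_n)$ is the directed graph on $[n]$ with an arc $i\to j$ whenever $X_j$ is one of the $k$ points nearest to $X_i$, other than $X_i$ itself. Its \textit{components} are the connected components obtained by ignoring directions.

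A nonempty set of vertices is \textit{absorbing} if no arc leaves it, and a minimal absorbing set is a \textit{sink}. Distinct sinks are disjoint and every component contains a sink. An upper bound on the number of sinks is therefore stronger than the same bound on the number of components.

\subsection{Escape Probability}\label{sec:escape}

For a mass $m\in(0,1)$, the population versions of the $k$-distance and of the nearest neighbor ball are
\[
r(x):=\min\{r\ge0: P(B(x,r))\ge m\},\qquad B_x:=B(x,r(x)).
\]
The function $r$ is $1$-Lipschitz and $P(B_x)=m$.

\begin{definition}[Escape Probability]
For a Borel set $U$, let
\[
\Lambda(U):=\int_U P(B_x\setminus U)\,dP(x).
\]
If $P(U)>0$, the \textit{escape probability} of $U$ is $\esc_m(U):=\Lambda(U)/(mP(U))$. For a nonempty $S\subset[n]$, the \textit{empirical escape probability} is
\[
\widehat{\esc}_k(S):=\frac{\#\{\text{arcs } i\to j \text{ of } G_k(D_n): i\in S,\ j\notin S\}}{k\cdot\#S}.
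\]
\end{definition}

These quantities count neighbors and do not involve the value of the density. They are thus on the same scale for dense and for sparse clusters. Absorbing sets are those with $\widehat{\esc}_k(S)=0$.

Sinks are closely related to the modes of \cite{hang}. In any sink, the point with the smallest bagged $k$-distance has no neighbor with a smaller one, so it is a mode estimate of BDMBC. Keeping one such point per sink is a pruning rule for these estimates.

A log-concave distribution is also a natural single cluster for the bagged $k$-distance. For such a $P$, the set $\{(x,r):P(B(x,r))\ge m\}$ is convex by Lemma \ref{lem:PL} below, so $r(\cdot)$ is convex for every $m$. The expected $k$-distance to a subsample is an average of these functions over $m$, and hence is convex too.

\subsection{Bagged Sinks for Mode-Based Clustering}\label{sec:algorithm}

Our results show that the number of sinks errs only on the low side. The bagging rounds can therefore be combined by taking the round with the most sinks, as in Algorithm \ref{alg}. The only parameters are the subsample size and the number of rounds.

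\begin{algorithm}[h]
\caption{Bagged Sinks for Mode-Based Clustering}\label{alg}
\KwIn{Data $D_n$; subsample size $s\le n$; number of rounds $B$.}
1. Set $k=\lceil s^{0.999}\rceil$ and draw subsamples $D^1,\dots,D^B$, each of $s$ distinct points.\\
2. For each $b$, compute the sinks of $G_k(D^b)$.\\
3. Select a round $b^*$ with the largest number of sinks, and call this number $\widehat K$.\\
4. Assign each point of $D^{b^*}$ to a sink that it can reach along arcs.\\
5. Give every other point the label of its nearest neighbor in $D^{b^*}$.\\
\KwOut{A partition of $D_n$ into $\widehat K$ clusters.}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

Section \ref{sec:upper} bounds the number of clusters, Section \ref{sec:lower} shows that many neighbors are necessary, and Section \ref{sec:recovery} treats Algorithm \ref{alg}. We use a single assumption.

\begin{assumption}[Log-Concave Mixture]\label{ass}
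$P=\sum_{j=1}^K w_jP_j$, where $w_j>0$, $\sum_j w_j=1$, and each $P_j$ has a log-concave density on $\R^d$.
\end{assumption}

\subsection{An Upper Bound on the Number of Clusters}\label{sec:upper}

\begin{theorem}\label{thm:pop}
There is an absolute constant $c_0>0$ with the following property. Let Assumption \ref{ass} hold and let $m\in(0,1)$. Then any disjoint Borel sets $U_1,\dots,U_{K+1}$ of positive probability satisfy
\[
\max_{1\le a\le K+1}\esc_m(U_a)>(c_0m/K)^{100}.
\]
\end{theorem}

The next theorem is the finite sample version and is our main result.

\begin{theorem}\label{thm:sample}
There are absolute constants $c_1>0$ and $n_0$ with the following property. Let Assumption \ref{ass} hold, $n\ge n_0$ and $n^{0.999}\le k<n$. Then with probability at least $1-e^{-\sqrt n}$, all disjoint nonempty sets $S_1,\dots,S_{K+1}\subset[n]$ satisfy
\[
\max_{1\le a\le K+1}\widehat{\esc}_k(S_a)>\lambda:=(c_1k/n)^{400}.
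\]
In particular, $G_k(D_n)$ has at most $K$ sinks and at most $K$ components.
\end{theorem}

If each point is linked to a fraction $m$ of the sample, the condition on $k$ reads $n\ge m^{-1000}$. Neither this sample size nor the threshold $\lambda$ involves $d$, $K$ or $P$. The count $K$ is attained by $K$ distant components of weight at least $2k/n$.

We record three direct consequences.
\begin{enumerate}
\item[(a)] \textit{Different intrinsic dimensions.} Each $P_j$ may instead be log-concave on its own affine subspace of dimension at least one. Ties between distances still have probability zero, so one can add Gaussian noise and let its variance tend to zero.
\item[(b)] \textit{Outliers.} After at most $k$ arbitrary points are added, the $2k$-nearest neighbor graph still has at most $K$ sinks. Indeed, the original points in any absorbing set of the new graph form an absorbing set of $G_k(D_n)$.
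\item[(c)] \textit{Eigenvalues.} Weight each pair of vertices by the number of arcs between them. A set $S$ with cut weight $e$ has volume at most $2k\cdot\#S+e$, so one of the $S_a$ has conductance at least $\lambda/3$. The higher-order Cheeger inequality \cite{lot} provides $K+1$ disjoint sets of conductance at most $CK^2\sqrt{\mu_{K+1}}$, where $\mu_{K+1}$ is the $(K+1)$-th smallest eigenvalue of the normalized Laplacian. Hence $\mu_{K+1}\ge c\lambda^2/K^4$ whenever $K<n$.
\end{enumerate}

\subsection{A Lower Bound on the Number of Neighbors}\label{sec:lower}

The usual choice in theory, made also in \cite{hang}, is $k$ of order $\log n$. The next theorem shows that Theorem \ref{thm:sample} is false for this choice, and for every $k=n^{o(1)}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Fix an even $K$. For every large $n$ there are a dimension $d$ and a distribution satisfying Assumption \ref{ass} such that, with probability tending to one as $n\to\infty$, the graph $G_k(D_n)$ has at least $K^2/4$ sinks for every $k\le n^\kappa$.
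\end{theorem}

The number of neighbors needed to exclude false sinks in all dimensions thus lies between two fixed powers of $n$, with exponents strictly between $0$ and $1$.

\subsection{Guarantees for the Bagged Algorithm}\label{sec:recovery}

Label each observation by the component that generated it. Call a subsample \textit{clean} if it contains all $K$ labels and no arc of its graph joins two different labels.

\begin{theorem}\label{thm:alg}
Let Assumption \ref{ass} hold and $s\ge n_0$. With probability at least $1-Be^{-\sqrt s}$, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] $\widehat K\le K$.
\item[(ii)] If some subsample is clean, then $\widehat K=K$.
\item[(iii)] If $D^{b^*}$ is clean, then the output is exactly the partition given by the nearest neighbor classifier trained on $D^{b^*}$ with its true labels.
\end{enumerate}
\end{theorem}

Part (i) requires no separation. Part (iii) says that when nearest neighbors can tell log-concave classes apart, they can do so without the labels.

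\subsection{Comments and Discussions}

\subsubsection{Comments on Nearest Neighbor Graphs}

Brito et al.\ \cite{brito} identify the components of the support in fixed dimension, with $k$ of order $\log n$. Maier, Hein and von Luxburg \cite{maier} prove finite sample bounds and find that these are optimized by $k$ proportional to $n$, a regime covered by Theorem \ref{thm:sample}. Their lower bound on $k$ contains the factor $4^{d+1}$ and a ratio of densities. Chaudhuri et al.\ \cite{chaudhuri}, building on \cite{kpotufe}, prune false branches of the cluster tree. They need $k$ only of order $d\log n$ when edges are lengthened by a factor $\sqrt2$, but their sample size still scales like the $d$-th power of the inverse resolution.

These results apply to general densities and locate their level sets, which ours do not. Theorem \ref{thm:sample} applies to the unmodified graph, allows $d\gg n$ and unbounded density ratios, and covers arbitrarily overlapping components.

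\subsubsection{Comments on Log-Concave Mixtures}

Walther \cite{walther} detects mixing on the line through departures from log-concavity, and Cule, Samworth and Stewart \cite{cule} fit multivariate log-concave mixtures by maximum likelihood. Kannan, Salmasian and Vempala \cite{ksv} cluster such mixtures in high dimension under a separation condition on the means. Our guarantee is one-sided in the sense of Donoho \cite{donoho}. This is unavoidable, since a log-concave distribution is also a mixture of its restrictions to any number of slabs.

The density itself does not obey the bound of Theorem \ref{thm:pop}. A mixture of two log-concave densities can have arbitrarily many modes (Section \ref{sec:modes}).

\subsubsection{Comments on the Proof}

The analytic inputs are the Pr\'ekopa--Leindler inequality \cite{prekopa} and the polynomial inequalities of Carbery and Wright \cite{cw}. Several devices are borrowed. Lemma \ref{lem:compare} is in the spirit of the 123 theorem \cite{alon}, and it uses the positivity of the Gaussian kernel as in the study of Sinkhorn divergences \cite{feydy}. Lemma \ref{lem:core} is a continuous form of core peeling \cite{seidman}. The averaging in Proposition \ref{prop:owner} is a simple case of dependent random choice \cite{fox}, and the passage to the sample is a compression argument of the kind used in property testing \cite{ggr}.

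The main obstacle is the presence of \textit{hubs} \cite{hubs}, for us the points with an unusually small $k$-distance. Two nearby hubs need not be neighbors of each other. The central step, Proposition \ref{prop:expand}, gets around this by using the arcs that point \textit{towards} hubs.

\section{Structural and Complexity Analysis}\label{sec:analysis}

In Section \ref{sec:sealed} we assign a mixture component, its \textit{owner}, to each set with a small escape probability, and show that disjoint sets have different owners. Section \ref{sec:complexity} discusses running time.

\subsection{Analysis of Sets with Small Escape Probability}\label{sec:sealed}

Let Assumption \ref{ass} hold and put $\nu_j:=w_jP_j$. With a sufficiently small absolute constant $c_0$, define
\begin{equation}\label{eq:scales}
\xi:=c_0m/K,\qquad \eta:=\xi^{11},\qquad \delta:=\xi^{23},\qquad \tau:=\xi^{37},\qquad \varepsilon:=\xi^{50}.
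\end{equation}
Call a Borel set $U$ \textit{sealed} if $P(U)\ge m/2$ and $\Lambda(U)\le\varepsilon^2$. By Markov's inequality and inner regularity, a sealed set has a compact subset $U^\circ$ with
\begin{equation}\label{eq:good}
P(U\setminus U^\circ)\le2\varepsilon,\qquad P(B_x\setminus U)\le\varepsilon\quad\text{for all }x\in U^\circ.
\end{equation}
For each sealed $U$ we fix such a subset. We also fix a quantile $R=R(U)$ of $r(\cdot)$ on $U$ such that
\begin{equation}\label{eq:R}
P(U\cap\{r<R\})\le m/8\le P(U\cap\{r\le R\}).
\end{equation}
The points of $U$ with $r(x)<R$ are its hubs.

\subsubsection{The Region of Attraction}

Hubs have little mass. A point with enough of $U$ within distance $R$ is therefore a neighbor of many points of $U$, and so it must itself belong to $U$.

\begin{proposition}\label{prop:attract}
Let $U$ be sealed and $W:=\{y: P(U\cap B(y,R))\ge m/4\}$. Then $P(W\setminus U)\le\varepsilon$.
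\end{proposition}

\subsubsection{The Owner of a Sealed Set}

We measure the close pairs of component $l$ inside the ball $B_x$ by
\[
\Phi_l(x,t):=(\nu_l\otimes\nu_l)\{(y,z)\in B_x\times B_x:|y-z|\le t\}.
\]
Most close pairs in $U$ may join different components. The next proposition shows that some single component nevertheless has many pairs within distance $R$, and it selects the tightest such component.

\begin{proposition}\label{prop:owner}
Let $U$ be sealed. There exist $\rho\in(0,R]$, $j\in[K]$ and $x_U\in U^\circ$ such that
\begin{equation}\label{eq:owner}
\Phi_j(x_U,\rho)=4\eta,\qquad \Phi_l(x,\rho)\le4\eta\quad\text{for all }l\in[K],\ x\in U^\circ.
\end{equation}
\end{proposition}

We fix one such choice, and call $j$ the \textit{owner} and $\rho$ the \textit{radius} of $U$.

\subsubsection{Expansion around Hubs}

For $Z,Z'$ independent with law $P_l$, define the scale
\[
N_l:=\bigl(\E(\rho^2-|Z-Z'|^2)^2\bigr)^{1/2}>0.
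\]
The next proposition says that a typical hub can be moved towards any typical point of the owner without leaving $W$. This holds whichever components its neighbors come from.

\begin{proposition}\label{prop:expand}
Let $U$ be sealed, with owner $j$ and radius $\rho$. There is a closed set $G$ with $\nu_j(\R^d\setminus G)\le\varepsilon$ such that
\[
y\in U^\circ\cap G,\quad r(y)^2\le\rho^2-\delta N_j,\quad y'\in G
\qquad\Longrightarrow\qquad (1-\tau)y+\tau y'\in W.
\]
\end{proposition}

\subsubsection{Distinctness of the Owners}

\begin{proposition}\label{prop:distinct}
Disjoint sealed sets have different owners. Consequently, there are at most $K$ disjoint sealed sets.
\end{proposition}

To prove it, we slide a convex set that is rich in close pairs from one sealed set into the other. When it first enters, almost all its points in the second set are hubs. Proposition \ref{prop:expand} then forces the intersection to be larger than it is.

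\subsection{Algorithm Complexity Analysis}\label{sec:complexity}

By direct computation, one graph in Algorithm \ref{alg} takes time $O(s^2d)$. Its sinks are the terminal strongly connected components, which are found in time $O(sk)$. Step 5 takes time $O(nsd)$. The total is $O((Bs+n)sd)$. The condition on $s$ in Theorem \ref{thm:alg} involves neither $n$ nor $d$, so for given $s$ and $B$ the cost is linear in both.

\section{Illustrative Examples}\label{sec:examples}

The examples in this section are analytic, and we report no numerical experiments.

\subsection{Long Clusters of Varying Densities}

Let $L$ be a positive integer, and let $P_j$ be uniform on a cylinder in $\R^d$ of radius $\sigma_j$ and length $L\sigma_j$, in any position. Suppose that cylinders $i$ and $j$ are at distance at least $3\max(\sigma_i,\sigma_j)$. The clusters can be much longer than the gaps between them, and their densities differ by the factors $(\sigma_i/\sigma_j)^d$.

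Choose $s\ge n_0$ so that $k\le s\min_jw_j/(2L)$. This requires $s$ to be only polynomial in $L/\min_jw_j$. Cut cylinder $j$ into $L$ slices of diameter at most $\sqrt5\sigma_j$. Except with probability $KLe^{-k/4}$, every slice contains more than $k$ points of the subsample. The subsample is then clean, and its nearest neighbor classifier makes no error. By Theorem \ref{thm:alg}, Algorithm \ref{alg} with $B=1$ recovers the partition exactly with probability at least $1-e^{-\sqrt s}-KLe^{-k/4}$, in every dimension.

\subsection{Modes of the Density}\label{sec:modes}

Let $Q=\{(t,z)\in[0,1]\times\R^{d-1}:|z|\le t/10\}$, and let $P$ be the equal mixture of the uniform distributions on $Q$ and on $Q/10\subset Q$. All upper level sets of its density are convex, so it is unimodal.

The part $Q'=Q\cap\{t\ge3/4\}$ carries all but a fraction $(3/4)^d$ of the volume of $Q$. The sets $Q'$ and $Q/10$ have diameters below $1/3$ and are at distance at least $0.65$. If $n=o((4/3)^d)$, no test can distinguish $P$ from the equal mixture of the uniform distributions on these two separated sets. For $k\le n/3$ the graph is then disconnected with probability tending to one. Thus unimodality cannot replace log-concavity in Assumption \ref{ass}.

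In the other direction, let $f_\pm$ be the log-linear interpolants of $1\pm x$ at finitely many knots in $[-1/2,1/2]$, including the endpoints. Both are log-concave. Their sum equals $2$ at the knots and is smaller elsewhere. So a mixture with $K=2$ can have any number of modes.

\subsection{The Maximum Norm}

Let $K=2J$ and consider the grid of $J$ horizontal and $J$ vertical segments
\begin{equation}\label{eq:grid}
[\tfrac12,J+\tfrac12]\times\{a\},\qquad \{a\}\times[\tfrac12,J+\tfrac12],\qquad a\in[J].
\end{equation}
It has $J^2=K^2/4$ crossings. On $\R^2\times\R\times\R^q\times\R^q$ take the norm
\[
\|(\theta,h,\zeta,\zeta')\|:=\max\{\|\theta\|_\infty+|h|,\ \|\zeta\|_\infty,\ \|\zeta'\|_\infty\}.
\]
This norm is polyhedral, so it is the restriction of a maximum norm to a subspace.

Each segment carries a log-concave component of weight $1/K$, with $\theta$ uniform on the segment. For horizontal segments, $h=0$, $\zeta'=0$, and $\zeta$ is uniform on $[-2,2]^q$. For vertical segments, $h=2$, $\zeta=0$, and $\zeta'$ is uniform on $[-2,2]^q$.

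Take $q$ large in terms of $n$. With probability tending to one, sample points of the same orientation are at distance more than $3$, and each segment has at least $n/(2K^2)$ points within $1/4$ of each of its crossings. Points of different orientations are at distance $2+\|\theta-\theta'\|_\infty$.

Group the points by their nearest crossing. Every point has at least $n/(2K^2)$ members of its group at distance less than $5/2$, while all points of other groups are farther than $5/2$. Hence the graph has at least $K^2/4$ components for every $k\le n/(2K^2)$. The inequalities are strict, so they survive the addition of a small Gaussian noise.

\section{Proofs}\label{sec:proofs}

Section \ref{sec:pf-structure} proves the propositions of Section \ref{sec:sealed}. Sections \ref{sec:pf-upper}--\ref{sec:pf-alg} prove the theorems. We use two known results.

\begin{lemma}[Pr\'ekopa--Leindler \cite{prekopa}]\label{lem:PL}
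Let $\nu$ be a finite measure with a log-concave density. For nonempty compact sets $A,A'$ and $t\in(0,1)$,
\[
\nu((1-t)A+tA')\ge\nu(A)^{1-t}\nu(A')^t.
\]
In particular, $t\mapsto\nu(\phi\le t)$ is log-concave for every convex function $\phi:\R^d\to\R$.
\end{lemma}

\begin{lemma}[Carbery--Wright {\cite[Theorems 7 and 8]{cw}}]\label{lem:CW}
Let $\mu$ be a log-concave probability measure in any dimension, and let $g$ be a polynomial of degree at most two with $\|g\|_{L^2(\mu)}>0$. Then for all $p\ge1$ and $t>0$,
\[
\|g\|_{L^p(\mu)}\le Cp^2\|g\|_{L^1(\mu)},\qquad \mu\bigl(|g|\le t\|g\|_{L^2(\mu)}\bigr)\le C\sqrt t.
\]
\end{lemma}

Products of log-concave densities, and their restrictions to convex sets, are log-concave. In particular, let $Z,Z'$ be i.i.d.\ with a log-concave density, and let $F$ be the distribution function of $\Theta=|Z-Z'|^2$. Then $F$ is continuous and log-concave, and $F(\Theta)$ is uniform on $(0,1)$. Jensen's inequality gives $\log F(\E\Theta)\ge\E\log F(\Theta)=-1$, that is,
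\begin{equation}\label{eq:mean}
\Pr\bigl(|Z-Z'|^2\le2\tr\Cov Z\bigr)\ge1/e.
\end{equation}

\subsection{Proofs Related to Section \ref{sec:sealed}}\label{sec:pf-structure}

Throughout this section, $c_0$ is taken small enough for finitely many numerical inequalities, using $K/m=c_0/\xi$ and $\xi\le c_0$.

\begin{proof}[Proof of Proposition \ref{prop:attract}]
Let $y\in W$. By \eqref{eq:R}, the set of $x\in U$ with $|x-y|\le R\le r(x)$ has mass at least $m/8$, and $y\in B_x$ for each such $x$. By Fubini's theorem, $(m/8)P(W\setminus U)\le\Lambda(U)\le\varepsilon^2$. The claim follows since $8\varepsilon\le m$.
\end{proof}

The next lemma turns close pairs between two distributions into close pairs within one of them, with no loss in the radius.

\begin{lemma}\label{lem:compare}
Let $Z_1,Z_1',Z_2,Z_2'$ be independent, where $Z_i$ and $Z_i'$ have the same log-concave density on $\R^d$. If $\Pr(|Z_1-Z_2|\le R)\ge p$, then
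\[
\max_{i=1,2}\Pr(|Z_i-Z_i'|\le R)\ge p^3/27.
\]
\end{lemma}

\begin{proof}
Let $F_i$ be the distribution function of $\Theta_i=|Z_i-Z_i'|^2$. It suffices to show that $p\le3q^{1/3}$ for every $q\in(0,1)$ with $F_1(R^2),F_2(R^2)\le q$.

Choose $t_i\ge R^2$ with $F_i(t_i)=q$, and let $\theta_i$ be a supergradient of the concave function $\log F_i$ at $t_i$. We have $\theta_i>0$ because $F_i$ tends to one. Thus $F_i(t)\le qe^{\theta_i(t-R^2)}$ for all $t$, and so
\[
e^{\theta_i(R^2-\Theta_i)}\le q/V_i,
\]
where $V_i:=F_i(\Theta_i)$ is uniform on $(0,1)$. Assume by symmetry that $\theta_1\le\theta_2$, and put $\theta:=2\theta_1/3$. Then
\[
\E e^{\theta(R^2-\Theta_1)}\le q^{2/3}\,\E V_1^{-2/3}=3q^{2/3},\qquad
\E e^{\theta(R^2-\Theta_2)}\le\E V_2^{-\theta/\theta_2}\le3.
\]
The kernel $e^{-\theta|x-y|^2}$ is positive definite. The Cauchy--Schwarz inequality for this kernel gives
\[
p\le\E e^{\theta(R^2-|Z_1-Z_2|^2)}\le\bigl(\E e^{\theta(R^2-\Theta_1)}\,\E e^{\theta(R^2-\Theta_2)}\bigr)^{1/2}\le3q^{1/3}.\qedhere
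\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:owner}]
Let $H:=U^\circ\cap\{r\le R\}$. By \eqref{eq:good} and \eqref{eq:R}, $P(H)\ge m/9$. For $y\in H$, the set of $x\in U^\circ\cap B_y$ with $r(x)\ge R$ has mass at least $m-3\varepsilon-m/8\ge m/2$. Each such $x$ satisfies $y\in B_x$, because $|x-y|\le r(y)\le R$.

Put $\phi(z):=P\{y\in H:z\in B_y\}$, so that $\int\phi\,dP=mP(H)\ge m^2/9$. Consider the quadruples $(x,y,z,x')$ with
\[
x\in U^\circ,\qquad y,x'\in H,\qquad y\in B_x,\qquad z\in B_y\cap B_{x'}.
\]
Their $P^{\otimes4}$-measure is at least $(m/2)\int\phi^2\,dP\ge m^5/162$, and they all satisfy $|y-z|\le R$. By averaging, there are $x,x'\in U^\circ$ and $i,l\in[K]$ with
\[
M:=(\nu_i\otimes\nu_l)\{(y,z)\in B_x\times B_{x'}:|y-z|\le R\}\ge\frac{m^5}{162K^2}.
\]
Let $a:=\nu_i(B_x)\le m$ and $a':=\nu_l(B_{x'})\le m$. Apply Lemma \ref{lem:compare} to the log-concave distributions $P_i(\cdot\mid B_x)$ and $P_l(\cdot\mid B_{x'})$, with $p=M/(aa')$. This gives
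\[
\max\{\Phi_i(x,R),\Phi_l(x',R)\}\ge\frac{M^3\min(a,a')^2}{27(aa')^3}\ge\frac{M^3}{27m^4}\ge\frac{c\,m^{11}}{K^6}\ge4\eta.
\]
Each $\Phi_l$ is jointly continuous, since $r$ is continuous and $\nu_l$ has a density. As $U^\circ$ is compact, the function $t\mapsto\max_{l\in[K],\,x\in U^\circ}\Phi_l(x,t)$ is continuous. It vanishes at $0$ and is at least $4\eta$ at $R$. Choose $\rho$ where it equals $4\eta$, and let $(j,x_U)$ attain the maximum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expand}]
Let $b_l$ and $\Sigma_l$ be the mean and the covariance matrix of $P_l$. Write $N:=N_j$ and $v_l:=b_l-b_j$.

\textit{Step 1: the typical set.} For $Z\sim P_l$, let $g_l:=|Z-b_l|^2-\rho^2/2$. Expanding the square gives $N_l^2=2\E g_l^2+2(\E g_l)^2+4\tr\Sigma_l^2$. Hence
\begin{equation}\label{eq:moments}
\E|g_l|\le N_l,\qquad \|\Sigma_l\|_{\mathrm{op}}\le N_l,\qquad \tr(\Sigma_j\Sigma_l)\le NN_l.
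\end{equation}
Let $G$ be the set of $y$ for which $u=y-b_j$ satisfies, for every $l\in[K]$,
\begin{equation}\label{eq:typical}
\bigl||u|^2-\rho^2/2\bigr|\le N/\xi,\qquad \langle u,v_l\rangle^2\le N|v_l|^2/\xi,\qquad u^\top\Sigma_lu\le NN_l/\xi.
\end{equation}
By \eqref{eq:moments}, each condition bounds a quadratic polynomial by at least $1/\xi$ times its $L^1(P_j)$ norm. Lemma \ref{lem:CW} with $p=52$ and Markov's inequality give $P_j(\R^d\setminus G)\le(2K+1)C\xi^{52}\le\varepsilon$.

Now fix $y,y'$ as in the statement, and let $\mathcal L:=\{l:\nu_l(B_y)\ge m/(4K)\}$.

\textit{Step 2: the components seen from $y$ are close to the owner and have no larger scale.} We claim that
\begin{equation}\label{eq:comparable}
N_l\le M\quad\text{and}\quad|v_l|^2\le M\quad\text{for all }l\in\mathcal L,\qquad\text{where } M:=\xi^{-12}N.
\end{equation}
Fix $l\in\mathcal L$ and let $\pi:=P_l(\cdot\mid B_y)$. Then $\pi\le(4K/m)\nu_l\le P_l/\xi$. By the inequality in \eqref{eq:owner} and by Lemma \ref{lem:CW} for $P_l\otimes P_l$,
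\[
(\pi\otimes\pi)\bigl\{|z-z'|^2\le\rho^2+\xi^4N_l\bigr\}\le(4K/m)^2(4\eta+C\xi^2)\le Cc_0^2<1/e.
\]
Since $\pi$ is log-concave, \eqref{eq:mean} yields $2\tr\Cov\pi\ge\rho^2+\xi^4N_l$. Let $b_\pi$ be the mean of $\pi$. Since $\pi$ is supported in $B_y$, we have $|y-b_\pi|^2+\tr\Cov\pi\le r(y)^2\le\rho^2$. Therefore
\begin{equation}\label{eq:key}
|y-b_\pi|^2+\tfrac12\xi^4N_l\le\rho^2/2.
\end{equation}
Put $u:=y-b_j$, $e:=b_\pi-b_l$ and $h:=|v_l+e|$. For every vector $a$, Jensen's inequality and $\pi\le P_l/\xi$ give $\langle a,e\rangle^2\le a^\top\Sigma_la/\xi$. Together with \eqref{eq:moments} and \eqref{eq:typical}, this implies
\[
|e|^2\le N_l/\xi,\qquad |\langle u,e\rangle|\le\sqrt{NN_l}/\xi,\qquad
|\langle u,v_l\rangle|\le\sqrt{N/\xi}\,\bigl(h+\sqrt{N_l/\xi}\bigr).
\]
Insert $|y-b_\pi|^2=|u|^2-2\langle u,v_l+e\rangle+h^2$ and $|u|^2\ge\rho^2/2-N/\xi$ into \eqref{eq:key}. We obtain
\begin{align*}
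h^2+\tfrac12\xi^4N_l&\le N/\xi+2h\sqrt{N/\xi}+4\sqrt{NN_l}/\xi\\
&\le N/\xi+\bigl(\tfrac12h^2+2N/\xi\bigr)+\bigl(\tfrac14\xi^4N_l+16N/\xi^6\bigr).
\end{align*}
Thus $h^2\le38N\xi^{-6}$ and $N_l\le76N\xi^{-10}$. It follows that $|v_l|^2\le2h^2+2N_l/\xi\le228N\xi^{-11}$, which proves \eqref{eq:comparable}.

\textit{Step 3: most neighbors of $y$ stay within distance $R$.} Let $l\in\mathcal L$, $Z\sim P_l$, $\zeta:=Z-b_l$ and $u':=y'-b_j$. Then
\[
|y'-Z|^2-\rho^2=\bigl(|u'|^2-\rho^2/2\bigr)+g_l+|v_l|^2-2\langle u',v_l\rangle+2\langle v_l,\zeta\rangle-2\langle u',\zeta\rangle.
\]
By \eqref{eq:moments}, \eqref{eq:typical} and \eqref{eq:comparable}, each of the first three terms has $L^1$ norm at most $M$, and each of the last three at most $2M$. Hence $P_l\{z:|y'-z|^2>\rho^2+M/\xi\}\le9\xi$.

The components in $\mathcal L$ give $B_y$ mass at least $3m/4$, and their weights sum to at most one. Using \eqref{eq:good}, the set
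\[
E:=\{z\in B_y\cap U:|y'-z|^2\le\rho^2+M/\xi\}
\]
therefore satisfies $P(E)\ge3m/4-9\xi-\varepsilon\ge m/4$. For $z\in E$, convexity and \eqref{eq:scales} give
\[
|(1-\tau)y+\tau y'-z|^2\le(1-\tau)(\rho^2-\delta N)+\tau(\rho^2+\xi^{-13}N)\le\rho^2\le R^2.
\]
So $(1-\tau)y+\tau y'\in W$.
\end{proof}

For the last proposition, call a nonempty compact convex set $S$ a \textit{$t$-core} of $\nu_j$ if
\[
\nu_j(S\cap B(y,t))\ge\eta\quad\text{for every }y\in S.
\]

\begin{lemma}\label{lem:core}
\textit{(i)} If $\Phi_j(x,t)\ge3\eta$, then $B_x$ contains a $t$-core of $\nu_j$.

\textit{(ii)} If $S_0$ and $S_1$ are $t$-cores of $\nu_j$, then so is $S_a:=(1-a)S_0+aS_1$ for every $a\in(0,1)$.
\end{lemma}

\begin{proof}
\textit{(i)} Put $A_0:=B_x$ and $A_{i+1}:=\{y\in A_i:\nu_j(A_i\cap B(y,t))\ge\eta\}$. By induction and Lemma \ref{lem:PL}, these sets are compact and convex. Passing from $A_i\times A_i$ to $A_{i+1}\times A_{i+1}$ removes pairs at distance at most $t$ of total mass at most $2\eta\,\nu_j(A_i\setminus A_{i+1})$. These losses sum to at most $2\eta$, so $S:=\bigcap_iA_i$ is nonempty. For $y\in S$, we have $\nu_j(S\cap B(y,t))=\lim_i\nu_j(A_i\cap B(y,t))\ge\eta$.

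\textit{(ii)} Let $y=(1-a)y_0+ay_1$ with $y_i\in S_i$. Then $S_a\cap B(y,t)$ contains
\[
(1-a)\bigl(S_0\cap B(y_0,t)\bigr)+a\bigl(S_1\cap B(y_1,t)\bigr),
\]
which has mass at least $\eta$ by Lemma \ref{lem:PL}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:distinct}]
Suppose that disjoint sealed sets $U$ and $U'$ have the same owner $j$, and that the radius $\rho$ of $U$ is at least that of $U'$. The symbols $N_j$, $W$ and $G$ refer to $U$.

Both $\Phi_j(x_U,\rho)$ and $\Phi_j(x_{U'},\rho)$ are at least $4\eta$. By Lemma \ref{lem:CW},
\[
(\nu_j\otimes\nu_j)\bigl\{(y,z):\bigl|\rho^2-|y-z|^2\bigr|\le\delta N_j\bigr\}\le C\sqrt\delta\le\eta.
\]
It follows that $\rho^2>\delta N_j$, and that both quantities remain at least $3\eta$ at the smaller radius $t:=(\rho^2-\delta N_j)^{1/2}$. Lemma \ref{lem:core}(i) provides $t$-cores $S_0\subset B_{x_{U'}}$ and $S_1\subset B_{x_U}$. By \eqref{eq:good},
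\[
\nu_j(S_0\cap U)\le\varepsilon,\qquad \nu_j(S_1\cap U)\ge\eta-\varepsilon.
\]
The convex bodies $S_a$ vary continuously in the Hausdorff metric, and hence in the volume of the symmetric difference. So $a\mapsto\nu_j(S_a\cap U)$ is continuous. By Lemma \ref{lem:core}(ii), there is a $t$-core $T=S_a$ with
\begin{equation}\label{eq:entry}
\nu_j(T\cap U)=\eta/4.
\end{equation}
Every $y\in T$ satisfies $P(B(y,t)\setminus U)\ge3\eta/4>\varepsilon$. By \eqref{eq:good}, this forces $r(y)<t$ for all $y\in T\cap U^\circ$.

Consider the compact sets $A:=T\cap U^\circ\cap G$ and $A':=T\cap G$. They satisfy
\[
\eta/4-3\varepsilon\le\nu_j(A)\le\eta/4,\qquad \nu_j(A')\ge\eta-\varepsilon\ge3\nu_j(A).
\]
By Proposition \ref{prop:expand} and the convexity of $T$, we have $(1-\tau)A+\tau A'\subset T\cap W$. Lemma \ref{lem:PL} then gives
\[
\nu_j(T\cap W)\ge3^\tau\nu_j(A)\ge(1+\tau)(\eta/4-3\varepsilon).
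\]
On the other hand, \eqref{eq:entry} and Proposition \ref{prop:attract} give $\nu_j(T\cap W)\le\eta/4+\varepsilon$. Hence $\tau\eta\le28\varepsilon$, that is, $\xi^{48}\le28\xi^{50}$. This is false for small $c_0$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:upper}}\label{sec:pf-upper}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Suppose that $P(U)>0$ and $\esc_m(U)\le\xi^{100}$. Then $\Lambda(U)\le\varepsilon^2$. Moreover, some $x\in U$ has $P(B_x\setminus U)\le m/2$, so $P(U)\ge m/2$. Thus $U$ is sealed, and Proposition \ref{prop:distinct} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Put $m:=k/(2n)$. A set $S$ with $\widehat{\esc}_k(S)\le1/2$ has a vertex with at least $k/2$ neighbors in $S$, so $\#S>mn$. We may therefore assume that $K<1/m$. Define
\[
\gamma:=(c_0m^2)^{100}\le\varepsilon^2,\qquad \beta:=\gamma/8,\qquad L:=\lceil2\beta^{-2}\log n\rceil,
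\]
and choose $c_1$ so that $\lambda\le\beta^2$. Since $m\ge n^{-0.001}/2$, we have $\gamma\ge cn^{-0.2}$ and $L\lesssim n^{0.4}\log n$.

\textit{Step 1: two likely events.} Let $\mathcal E_1$ be the event that every ball $B_{X_i}$ contains between $k/4$ and $k$ sample points other than $X_i$. By Chernoff's bound, $\Pr(\mathcal E_1^c)\le2ne^{-ck}$. On $\mathcal E_1$, there is an arc $i\to i'$ whenever $i'\ne i$ and $X_{i'}\in B_{X_i}$.

A \textit{code} is a sequence $(i_t,a_t)_{t\le L}$ in $[n]\times\{0,\dots,K+1\}$. For $a\in[K+1]$, it defines the set
\[
U_a:=\bigl\{x:\ \#\{t:X_{i_t}\in B_x,\ a_t\ne a\}\le2\beta L<\#\{t:X_{i_t}\in B_x,\ a_t=a\}\bigr\}.
\]
The sets $U_1,\dots,U_{K+1}$ of one code are disjoint. Put
\[
\widehat P(U):=\frac{\#\{i:X_i\in U\}}{n},\qquad
\widehat\Lambda(U):=\frac{\#\{(i,i'):X_i\in U,\ X_{i'}\in B_{X_i}\setminus U\}}{n^2}.
\]
Let $\mathcal E_2$ be the event that $|\widehat P(U_a)-P(U_a)|\le\gamma/2$ and $|\widehat\Lambda(U_a)-\Lambda(U_a)|\le\gamma/2$ for all codes and all $a$.

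Fix a code and condition on $X_{i_1},\dots,X_{i_L}$, which determine the sets $U_a$. The conditional means of $\widehat P(U_a)$ and $\widehat\Lambda(U_a)$ are within $(2L+1)/n\le\gamma/4$ of $P(U_a)$ and $\Lambda(U_a)$. Changing one of the remaining points changes either statistic by at most $2/n$. By the bounded differences inequality \cite{mcdiarmid}, each deviates from its conditional mean by more than $\gamma/4$ with probability at most $2e^{-n\gamma^2/32}$. There are at most $n^{2L}$ codes, so
\[
\Pr(\mathcal E_2^c)\le4n\exp\bigl(Cn^{0.4}\log^2n-cn^{0.6}\bigr).
\]
Thus $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-e^{-\sqrt n}$ for $n\ge n_0$. We work on this event from now on.

\textit{Step 2: encoding sets of vertices.} Suppose that $S_1,\dots,S_{K+1}$ are disjoint and nonempty, with $\widehat{\esc}_k(S_a)\le\beta^2$ for every $a$. For $i\in[n]$, let
\[
g_a(i):=\tfrac1n\#\{i'\notin S_a:X_{i'}\in B_{X_i}\},\qquad
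g'_a(i):=\tfrac1n\#\{i'\in S_a:X_{i'}\in B_{X_i}\}.
\]
Draw $i_1,\dots,i_L$ independently and uniformly from $[n]$. Set $a_t=a$ if $i_t\in S_a$, and $a_t=0$ if $i_t$ lies in none of the sets. At $x=X_i$, the two counts defining $U_a$ have means $Lg_a(i)$ and $Lg'_a(i)$. By Hoeffding's inequality, each differs from its mean by more than $\beta L$ with probability at most $2n^{-4}$. Hence there is a code for which all these counts, for all $i$ and $a$, are within $\beta L$ of their means.

Fix this code and let $V_a:=\{i:X_i\in U_a\}$. If $i\in V_a$, then $g_a(i)\le3\beta$. Conversely, if $g_a(i)\le\beta$, then $g_a'(i)\ge m/2-\beta>3\beta$ by $\mathcal E_1$, and so $i\in V_a$. Also by $\mathcal E_1$,
\[
\sum_{i\in S_a}g_a(i)\le\beta^2k\cdot\#S_a/n\le\beta^2n.
\]
Hence $\#(S_a\setminus V_a)\le\beta n$.

A pair $(i,i')$ counted in $\widehat\Lambda(U_a)$ has $i\in V_a$, and either $i'\notin S_a$ or $i'\in S_a\setminus V_a$. Therefore
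\[
\widehat\Lambda(U_a)\le3\beta+\beta=\gamma/2,\qquad \widehat P(U_a)\ge m-\beta.
\]
By $\mathcal E_2$, we get $\Lambda(U_a)\le\gamma\le\varepsilon^2$ and $P(U_a)\ge m/2$. So $U_1,\dots,U_{K+1}$ are disjoint sealed sets, contrary to Proposition \ref{prop:distinct}.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:lower}}

The construction places \textit{rare} components on the horizontal segments of \eqref{eq:grid} and \textit{common} components on the vertical ones. High-dimensional noise makes each kind prefer the other as neighbors, and this creates a sink at every crossing.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K=2J$, $\alpha:=10^{-4}$ and $\kappa:=\alpha^4/8$. An absorbing set remains absorbing when $k$ decreases, so we may take $k=\lfloor n^\kappa\rfloor$.

\textit{Step 1: the distribution.} Each rare component has weight $n^{2\kappa-1}$, and the common components share the remaining weight equally. Set $(s_i,t_i)=(1/\alpha,0)$ if point $i$ is rare, and $(s_i,t_i)=(\alpha,1/2)$ if it is common. Put $\sigma:=(2\log n)^{-1/2}$ and $A:=\sigma/(2\alpha)$. For a large integer $q$, let
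\[
X_i:=\bigl(\theta_i,\ a_iq^{1/4}V_i,\ b_iV_i'\bigr),\qquad a_i^2:=\sigma s_i/2,\qquad b_i^2:=(A-a_i^2)\sqrt q+t_i.
\]
Here $\theta_i$, $V_i$ and $V_i'$ are independent and uniform on the segment of the component, the unit ball of $\R^q$, and the unit ball of $\R^{q^2}$, respectively. Every component is log-concave.

Let $q\to\infty$ with $n$ fixed. Then $|V_i|^2=1-O_P(1/q)$, $|V_i'|^2=1-O_P(1/q^2)$ and $\langle V_i',V_j'\rangle=O_P(1/q)$. By the multivariate central limit theorem, the variables $\sqrt q\langle V_i,V_j\rangle$, $i<j$, converge jointly to independent standard normal variables. So the quantities $|X_i-X_j|^2-2A\sqrt q$ converge jointly in law to
\[
\ell_{ij}:=|\theta_i-\theta_j|^2+t_i+t_j-\sqrt{s_is_j}\,g_{ij},
\]
where the $g_{ij}=g_{ji}$ are independent $N(0,\sigma^2)$ variables. The limit has no ties, so the law of the graph converges as well. A sufficiently small Gaussian noise then gives each component a density and changes this law arbitrarily little. It thus suffices to prove the claim for the graph defined by the values $\ell_{ij}$.

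\textit{Step 2: likely events.} For fixed $x>0$, the probability $\Pr(g_{ij}\ge x)$ is at most $n^{-x^2}$ and at least $n^{-x^2-o(1)}$. With probability tending to one, there are $O(n^{2\kappa})$ rare points and the following statements hold.
\begin{enumerate}
\item[(a)] $g_{ij}\le\alpha^2$ for two rare points, $g_{ij}\le2$ for two common points, and $g_{ij}\le1+\alpha$ for a rare and a common point.
\item[(b)] For each crossing $o$, there are $k$ rare points $i$ with $|\theta_i-o|^2\le\alpha$.
\item[(c)] For each crossing $o$ and each rare $i$, there are $k$ common points $j$ with $|\theta_j-o|^2\le\alpha$ and $g_{ij}\ge1-\alpha$.
\item[(d)] If $j$ is common, $i\ne i'$ are rare and $g_{ij}\ge1-2\alpha$, then $|g_{i'j}|\le3\sqrt\alpha$.
\end{enumerate}
Indeed, union bounds give failure probabilities of order $n^{4\kappa-\alpha^4}$, $n^{-2}$ and $n^{2\kappa-2\alpha}$ in (a), and of order $n^{1+4\kappa-(1-2\alpha)^2-9\alpha}\le n^{4\kappa-5\alpha}$ in (d). The binomial counts in (b) have means of order $n^{2\kappa}$, and those in (c) have means at least $n^{\alpha}$. Chernoff's bound and a union bound give (b) and (c).

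By (a), two rare points have $\ell_{ij}\ge-\alpha$, and two common points have $\ell_{ij}\ge1-2\alpha$.

\textit{Step 3: an absorbing set at each crossing.} Fix a crossing $o$. Let $\mathcal R_o$ be the set of rare $i$ with $|\theta_i-o|\le1/4$. Let $\mathcal C_o$ be the set of common $j$ with $|\theta_j-o|\le1/4$ and $g_{ij}\ge1-2\alpha$ for some $i\in\mathcal R_o$.

Let $i\in\mathcal R_o$ and $u:=|\theta_i-o|$. By (c), every neighbor $j$ of $i$ satisfies
\[
\ell_{ij}\le u^2-\tfrac12+2\alpha<-\alpha.
\]
So $j$ is common, and $|\theta_i-\theta_j|^2-g_{ij}\le u^2-1+2\alpha$. By (a), $|\theta_i-\theta_j|^2\le u^2+3\alpha$. Thus $\theta_j$ lies on the vertical segment through $o$, within distance $\sqrt{3\alpha}$ of $o$. Since $|\theta_i-\theta_j|\ge u$, we also get $g_{ij}\ge1-2\alpha$. Hence $j\in\mathcal C_o$.

Let $j\in\mathcal C_o$ and $v:=|\theta_j-o|$, and let $i\in\mathcal R_o$ satisfy $g_{ij}\ge1-2\alpha$. By (b) and (d), every neighbor $i'$ of $j$ satisfies
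\[
\ell_{i'j}\le v^2+\alpha+\tfrac12+3\sqrt\alpha<1-2\alpha.
\]
So $i'$ is rare. If $i'\ne i$, then (d) gives $|\theta_{i'}-\theta_j|^2\le v^2+\alpha+6\sqrt\alpha<v^2+1/16$. Thus $\theta_{i'}$ lies on the horizontal segment through $o$, within distance $1/4$ of $o$. Hence $i'\in\mathcal R_o$.

The $K^2/4$ sets $\mathcal R_o\cup\mathcal C_o$ are therefore disjoint and absorbing, and each contains a sink.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:recovery}}\label{sec:pf-alg}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Each $D^b$ is an i.i.d.\ sample of size $s$ from $P$. By Theorem \ref{thm:sample} and a union bound, all $B$ graphs have at most $K$ sinks with probability at least $1-Be^{-\sqrt s}$. This proves (i).

In a clean subsample, each of the $K$ classes is absorbing and so contains a sink. By (i), each class contains exactly one, which proves (ii). Every point of a class can reach this sink and no other. If $D^{b^*}$ is clean, Step 4 therefore recovers its classes, and Step 5 is the nearest neighbor classifier. This proves (iii).
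\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the Euclidean nearest neighbor graph of a mixture of $K$ log-concave distributions has at most $K$ clusters, at a threshold and a sample size that are independent of the dimension and of the distribution. This gives a precise form to two aims of \cite{hang}, a global threshold for varying densities and resistance to the curse of dimensionality. Our examples mark the limits of the statement: it fails for the maximum norm, for unimodal components, and, in the case of sinks, for $k=n^{o(1)}$.

Two questions remain open. The first is the smallest exponent of $k$ for which Theorem \ref{thm:sample} holds, where our upper and lower bounds are far apart. The second concerns components alone. Theorem \ref{thm:lower} produces false sinks, and we do not know whether false components can occur when $k$ is a large multiple of $\log n$, depending on $K$.

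\end{document}
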